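# Constrained Least Absolute Deviation Neural Networks With Data-Independent Exponential Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Peterson proved that a network of adders, limiters and integrators is Lyapunov stable and converges to a solution of the equality-constrained least absolute deviation (LAD) problem. Their theorem gives no rate. We show that, already for the median of three numbers, the worst-case error of their network over bounded data decays no faster than $1/t$. We then construct a globally Lipschitz network from the same components that is globally exponentially stable, with a rate and a prefactor that depend only on the coefficient matrices. The constants are the same for all observations, all feasible right-hand sides and all initial states. No rank, uniqueness or nondegeneracy assumption is needed. If the matrices are fixed and the data move with speed at most $\varepsilon$ while remaining feasible, the tracking error is $O(\varepsilon)$ after a transient. In contrast, every stable network that is linear near the origin can be driven to an error of order $\sqrt\varepsilon$ on the median problem. Inequality constraints are covered by one penalty weight, fixed in advance from the matrices. The price is size: the network uses $M^2+N$ integrators for $M$ residuals and $N$ unknowns, where each inequality counts as a residual.

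**Index Terms:** Equality and inequality constraints; global exponential stability; least absolute deviation (LAD); neural network (NN); time-varying optimization

## I. Introduction

LAD estimation replaces least squares when the observations may contain outliers. With linear side information, the estimate solves

$$
\text{Minimize } \|Ax-b\|_1\quad\text{subject to } C^Tx=d,\quad E^Tx\le f, \tag{1}
$$

where $0\ne A\in\mathbb R^{M\times N}$, $C\in\mathbb R^{N\times P}$ and $E\in\mathbb R^{N\times Q}$. We call $A,C,E$ the *matrices* and $b,d,f$ the *data*. In a real-time circuit, the matrices are wired into the weights and the data arrive as inputs. A useful guarantee of settling time should therefore hold for all data at once.

Wang and Peterson [1, Theorem 1] proved Lyapunov stability and global convergence of a neural network (NN) for (1) with equality constraints. Other convergent networks, with more general constraints or simpler architectures, were designed by Xia and Kamel [2] and by Hu, Sun and Zhang [3]. For polyhedral problems such as (1), Ozaslan, Patrinos and Jovanović [4] proved semi-global exponential stability of a primal–dual flow. Their constants depend on the instance and on the initial distance, and their global exponential theorem requires a convexity or rank condition that LAD does not satisfy. Centorrino et al. [5] obtained a linear phase followed by an exponential phase, assuming a locally exponentially stable equilibrium. Tracking errors proportional to the speed of the data are known for strongly contracting dynamics [6], which come from strongly convex problems.

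Least-squares descent on the optimality conditions of a linear program also converges exponentially [7], but its rate depends on the data [8]. Rates governed by the matrices, up to logarithmic factors, are available for discrete algorithms with outer loops [8], and restarts give linear convergence of subgradient methods on polyhedral problems [9]. Networks with discontinuous hard limiters can converge in finite time [10], [11] and can track time-varying linear equations exactly [12]. They rely on neurons of infinite gain. This paper, like [1], concerns autonomous networks with a Lipschitz right-hand side, for which exponential convergence is the fastest possible order.

We construct such a network and prove that it is globally exponentially stable, with explicit constants that do not depend on the data (Theorem 1). The result extends to inequality constraints through a fixed penalty weight (Theorem 3), and to time-varying feasible data and additive noise (Theorem 4). We know of no published Lipschitz network of polynomial size with these guarantees for (1). They cannot be obtained by a better analysis of the usual architectures. Theorem 5 excludes them for stable networks that are linear near the origin, including that of [1]. Theorem 6 excludes any uniform rate for the state of a network whose equilibria are the primal–dual optimal pairs.

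The obstacle is that the dual solution of (1) jumps when a residual changes sign. We split the residual vector into $M$ layers and give each layer a multiplier scaled by its thickness. The equilibrium set of these multipliers is Lipschitz in the data. The multipliers propose a trial step, and the decrease achieved by that step sets the threshold of the limiters that drive $x$.

Several ingredients are classical. The motion of $x$ is gradient descent on a Huber loss [13], [14]. A threshold proportional to the optimality gap is a form of Polyak's step rule [15]. Shortest vectors in enlarged subdifferentials go back to Goldstein [16], and Davis and Jiang [17] use them at many radii. Lemmas 2 and 3 and Proposition 3 are versions of known error-bound arguments [18]–[20], and Theorem 3 uses a standard exact penalty [21]. The contribution here is the layered multipliers and a feedback law that needs no separation of time scales.

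Section II collects definitions and lemmas. Section III presents the network, first for equality constraints, then for inequalities and time-varying data. Section IV gives the lower bounds and an explicit rate for integer matrices. Section V concludes.

## II. Preliminary Theories and Definitions

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $X^+$ for the pseudoinverse, $(a)_+=\max\{a,0\}$, and $\Pi_W$ for the projection onto a closed convex set $W$.

To prepare for inequalities, we allow an asymmetric loss. Fix $l_i\in[-1,0]$ and put

$$
\Omega=\prod_{i=1}^M[l_i,1],\qquad \varphi(r)=\max_{y\in\Omega}y^Tr .
$$

The function $\varphi$ is nonnegative, polyhedral, sublinear and $\sqrt M$-Lipschitz. It equals $\|r\|_1$ when all $l_i=-1$.

Let $Z=I-(C^T)^+C^T$ be the orthogonal projector onto $\ker C^T$. Fix a matrix $U$ such that, with $B=AU$,

$$
C^TU=0,\qquad \operatorname{range}B=\operatorname{range}AZ,\qquad \|B\|\le1. \tag{2}
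$$

One may take $U=Z/\|A\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. One may also take $U=(AZ)^+$.

**Definition 1 (Gap and Distance).** For $r\in\mathbb R^M$, let

$$
G(r)=\varphi(r)-\min_\xi\varphi(r+B\xi),\qquad R(r)=\min\{\|\xi\|:G(r+B\xi)=0\}.
$$

Both minima are attained, because $\varphi$ is polyhedral and bounded below.

**Definition 2 (Condition Numbers).** Let $\mu$ be the smallest of $1$ and the nonzero numbers $\min_{y\in Y}\|B^Ty\|$, where $Y$ ranges over the faces of $\Omega$. Let $\chi\ge1$ be the least number such that $\|v\|\le\chi\|B^Tv\|$ whenever the support of $v$ indexes linearly independent rows of $B$.

There are finitely many faces and supports, so $\mu>0$ and $\chi<\infty$. Neither number involves the data.

**Lemma 1 (Projection [22]).** For a nonempty closed convex set $W$,

$$
\|\Pi_Wv-\Pi_Wv'\|^2\le(\Pi_Wv-\Pi_Wv')^T(v-v').
$$

If $v^*$ minimizes a differentiable convex function $g$ on $W$, then $v^*=\Pi_W(v^*-\nabla g(v^*))$.

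**Lemma 2 (Hoffman's Bound for Boxes).** Let $W\subset\mathbb R^M$ be a product of compact intervals, and let $v,v^*\in W$. Then some $\tilde v\in W$ satisfies $B^T\tilde v=B^Tv^*$ and $\|v-\tilde v\|\le\chi\|B^T(v-v^*)\|$.

*Proof.* Let $\tilde v$ be the point of $\{v'\in W:B^Tv'=B^Tv^*\}$ nearest to $v$, and put $z=\tilde v-v$. Say that $h$ *conforms* to $z$ if every nonzero $h_i$ has the same strict sign as $z_i$. No nonzero conforming $h$ satisfies $B^Th=0$, since otherwise $\tilde v-\epsilon h$ would be a nearer admissible point for small $\epsilon>0$.

Hence the polyhedron of conforming $h$ with $B^Th=B^Tz$ is bounded, and $z$ is a convex combination of its vertices. The support of each vertex indexes linearly independent rows of $B$. Each vertex therefore has norm at most $\chi\|B^Tz\|$. ∎

**Lemma 3 (Sharpness).** We have $\mu R(r)\le G(r)$ for all $r$, and $R$ is $(2\sqrt M/\mu)$-Lipschitz.

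*Proof.* Every subdifferential of $\varphi$ is a face of $\Omega$. Thus, at any nonminimizer, all subgradients of $\xi\mapsto\varphi(r+B\xi)$ have norm at least $\mu$.

For $0<\mu'<\mu$, let $\xi$ minimize $\varphi(r+B\xi)+\mu'\|\xi\|$. At $\xi$, the first term has a subgradient of norm at most $\mu'$, so $G(r+B\xi)=0$. Comparison with $\xi=0$ gives $\mu'R(r)\le\mu'\|\xi\|\le G(r)$. Let $\mu'\uparrow\mu$.

The function $G$ is $2\sqrt M$-Lipschitz. If $\xi$ attains $R(r)$, then

$$
R(\tilde r)\le\|\xi\|+R(\tilde r+B\xi)\le R(r)+\frac{G(\tilde r+B\xi)}{\mu}\le R(r)+\frac{2\sqrt M}{\mu}\|\tilde r-r\|.\qquad∎
$$

## III. Theories of Layered LAD Networks

### A. The Network for Equality Constraints

Consider the problem

$$
\text{Minimize }\varphi(Ax-b)\quad\text{subject to }C^Tx=d, \tag{3}
$$

with $d\in\operatorname{range}C^T$. When all $l_i=-1$, this is the problem of [1, Theorem 1]. For $x\in\mathbb R^N$, put

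$$
\bar x=Zx+(C^T)^+d,\qquad e=x-\bar x,\qquad r=A\bar x-b.
$$

Here $\bar x$ is the projection of $x$ onto the feasible set. By (2), the residuals of the feasible points form the set $r+\operatorname{range}B$. Hence $x$ solves (3) if and only if $e=0$ and $R(r)=0$.

Let $\rho_1\ge\dots\ge\rho_M$ be the numbers $|r_i|$ in decreasing order, and let $\rho_{M+1}=0$. Write $\operatorname{sat}_a$ for the coordinatewise limiter onto $[-a,a]$. For $k=1,\dots,M$, define the thickness, the layer and the box

$$
\Delta_k=\rho_k-\rho_{k+1},\qquad s_k=\operatorname{sat}_{\rho_k}(r)-\operatorname{sat}_{\rho_{k+1}}(r),
$$

$$
W_k(r)=\prod_{i=1}^M\Big[\,l_i\Delta_k+(1-l_i)(s_{k,i})_+,\ \ \Delta_k-(1-l_i)(-s_{k,i})_+\Big].
$$

The state of the network is $u=(x,w)$, where $w=(w_1,\dots,w_M)$ and each $w_k\in\mathbb R^M$. Its dynamics are

$$
\begin{cases}
\dfrac{dx}{dt}=\bar x-x-UB^T\,\Pi_{\theta\Omega}(r),\\[2mm]
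\dfrac{dw_k}{dt}=\Pi_{W_k(r)}\big(w_k-BB^Tw_k\big)-w_k,\qquad k=1,\dots,M,
\end{cases} \tag{4}
$$

with the threshold

$$
\theta=\frac1M\left(\varphi(r)-\varphi\Big(r-\frac1{\sqrt M}BB^T\sum_{k=1}^Mw_k\Big)\right)_+. \tag{5}
$$

Every operation in (4) and (5) is a weighted sum, a maximum or a minimum. In particular, the projection of $v$ onto $[a,a']$ is $a+(v-a)_+-(v-a')_+$, and the $\rho_k$ are produced by $O(M\log^2M)$ max–min pairs [23]. The circuit thus consists of weighted adders, $O(M^2)$ one-sided limiters $(\cdot)_+$, and $M^2+N$ integrators.

The weights depend neither on the data nor on any knowledge of $\mu$ and $\chi$. The right-hand side is piecewise linear and globally Lipschitz in $(u,b,d)$, so trajectories exist uniquely for all time. Let $S$ denote the set of equilibria.

**Theorem 1.** For every $b$, every $d\in\operatorname{range}C^T$ and every initial state, the trajectory of (4) converges to an equilibrium $u_\infty=(x_\infty,w_\infty)$, where $x_\infty$ solves (3). Moreover,

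$$
\|u(t)-u_\infty\|\le K_1K_2\,e^{-ct}\operatorname{dist}(u(0),S)\qquad(t\ge0), \tag{6}
$$

where

$$
c=\frac{\mu^4}{128M^3\chi^2},\qquad K_1=1+\frac{2\sqrt M\|U\|+64M\chi^2}{\mu},\qquad K_2=2+\frac{3\sqrt M\|A\|}{\mu}.
$$

These constants do not depend on $b$, $d$ or $u(0)$. Every equilibrium is Lyapunov stable.

We prove the theorem through five propositions. A permutation $\pi$ and signs $\sigma_i\in\{\pm1\}$ determine a *chamber*, the closed convex cone

$$
\{r:\ \sigma_{\pi(1)}r_{\pi(1)}\ge\dots\ge\sigma_{\pi(M)}r_{\pi(M)}\ge0\}.
$$

The finitely many chambers cover $\mathbb R^M$. Given a chamber, let $Y_k$ be the face of $\Omega$ obtained by fixing each coordinate $i\in\{\pi(1),\dots,\pi(k)\}$ at $1$ if $\sigma_i=1$, and at $l_i$ if $\sigma_i=-1$. Thus $\Omega=Y_0\supset Y_1\supset\dots\supset Y_M$. Put $\mu_k=\min_{y\in Y_k}\|B^Ty\|$, and let $Y_k^*$ be the set of minimizers.

**Proposition 1.** Let $r$ lie in a given chamber. Then $W_k(r)=\Delta_kY_k$, and $y^Ts_k=\varphi(s_k)$ for all $y\in Y_k$. Also,

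$$
r=\sum_ks_k,\qquad\varphi(r)=\sum_k\varphi(s_k).
$$

*Proof.* We have $s_{k,i}=\sigma_i\Delta_k$ for $i\in\{\pi(1),\dots,\pi(k)\}$, and $s_{k,i}=0$ otherwise. This gives the first two assertions. The sum of the $s_k$ telescopes to $r$. Finally, the single point of $Y_M$ attains the maximum defining $\varphi(r)$ and each $\varphi(s_k)$. ∎

Let $W_k^*(r)$ be the compact convex set of minimizers of $\|B^Tv\|$ over $v\in W_k(r)$. In a chamber, $W_k^*(r)=\Delta_kY_k^*$. Define

$$
D(r,w)=\operatorname{dist}\big(w,\ W_1^*(r)\times\dots\times W_M^*(r)\big).
$$

**Proposition 2.** For all $r,\tilde r,w,\tilde w$,

$$
|D(r,w)-D(\tilde r,\tilde w)|\le2\sqrt M\|r-\tilde r\|+\|w-\tilde w\|.
$$

*Proof.* The dependence on $w$ is that of a distance function. Suppose that $r$ and $\tilde r$ lie in one chamber. Then $\|\Delta-\tilde\Delta\|\le2\|\rho-\tilde\rho\|=2\|r-\tilde r\|$. For any $y_k\in Y_k^*$, the points $(\Delta_ky_k)_k$ and $(\tilde\Delta_ky_k)_k$ are at distance at most $\sqrt M\|\Delta-\tilde\Delta\|$. This proves the bound within a chamber. In general, cut the segment from $r$ to $\tilde r$ into finitely many pieces, each lying in a chamber, and add the bounds. ∎

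For fixed $r$, write the second line of (4) as $\dot w=Tw-w$, and put $\lambda=1/(4\chi^2)$.

**Proposition 3.** For all $r$ and $w$,

$$
D(r,Tw)\le(1-\lambda)D(r,w),\qquad\|Tw-w\|\le2D(r,w).
$$

*Proof.* It suffices to treat one layer $k$. Put $H=I-BB^T$, so that $0\preceq H\preceq I$. Let $v=\Pi_{W_k(r)}(Hw_k)$, let $v^*\in W_k^*(r)$ be nearest to $w_k$, and let $\delta=\|w_k-v^*\|$. By Lemma 1, $v^*=\Pi_{W_k(r)}(Hv^*)$ and

$$
\|v-v^*\|^2\le(v-v^*)^TH(w_k-v^*)\le\tfrac12(v-v^*)^TH(v-v^*)+\tfrac12\delta^2.
$$

Therefore

$$
\|v-v^*\|^2+\|B^T(v-v^*)\|^2\le\delta^2.
$$

In particular, $\|v-w_k\|\le2\delta$. The point $\tilde v$ supplied by Lemma 2 lies in $W_k^*(r)$. Hence

$$
(1+\chi^{-2})\operatorname{dist}(v,W_k^*(r))^2\le\delta^2.
$$

Now use $(1+a)^{-1/2}\le1-a/4$ for $0\le a\le1$. ∎

The next proposition is the central estimate. The threshold never overestimates the gap, whatever the multipliers are. When they are accurate, it is at least a fixed multiple of the distance to optimality.

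**Proposition 4.** For all $r$ and $w$,

$$
\frac{\mu^3}{2M^{5/2}}R(r)-\frac{D(r,w)}{\sqrt M}\ \le\ \theta\ \le\ \frac{G(r)}M. \tag{7}
$$

*Proof.* The trial residual in (5) belongs to $r+\operatorname{range}B$. This gives the upper bound.

For the lower bound, fix a chamber containing $r$. Choose $y_k\in Y_k^*$ so that $w^*=(\Delta_ky_k)_k$ satisfies $\|w-w^*\|=D$. Put $g_k=BB^Ty_k$. The vector $B^Ty_k$ is the shortest in the convex set $B^TY_k$, so

$$
y^Tg_k\ge\mu_k^2\qquad(y\in Y_k).
$$

Also $\|g_k\|_\infty\le\sqrt M$. Thus subtracting $\Delta_kg_k/\sqrt M$ from $s_k$ does not reverse the sign of any coordinate $\pi(1),\dots,\pi(k)$. The maximum defining $\varphi(s_k-\Delta_kg_k/\sqrt M)$ is therefore attained on $Y_k$, and

$$
\varphi\Big(s_k-\frac{\Delta_kg_k}{\sqrt M}\Big)\le\varphi(s_k)-\frac{\Delta_k\mu_k^2}{\sqrt M}.
$$

Sum over $k$, using sublinearity and Proposition 1:

$$
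\varphi\Big(r-\frac1{\sqrt M}BB^T\sum_kw_k^*\Big)\le\varphi(r)-\frac1{\sqrt M}\sum_k\Delta_k\mu_k^2. \tag{8}
$$

Let $j\in\{0,\dots,M\}$ be the largest index with $\mu_j=0$. It exists because $0\in Y_0$. Choose $y\in Y_j$ with $B^Ty=0$. Then $\varphi(r+B\xi)\ge y^Tr$ for every $\xi$. The coordinates $\pi(1),\dots,\pi(j)$ contribute nothing to $\varphi(r)-y^Tr$, and each other coordinate contributes at most $2\rho_{j+1}$. Hence $G(r)\le2M\rho_{j+1}$.

For $k>j$ we have $\mu_k\ge\mu$. By Lemma 3,

$$
\sum_k\Delta_k\mu_k^2\ge\mu^2\rho_{j+1}\ge\frac{\mu^2G(r)}{2M}\ge\frac{\mu^3R(r)}{2M}. \tag{9}
$$

Finally, $\|\sum_k(w_k-w_k^*)\|\le\sqrt M D$. Replacing $w^*$ by $w$ thus changes the left side of (8) by at most $\sqrt M D$. Combine this with (8) and (9), and divide by $M$. ∎

Put $p=\Pi_{\theta\Omega}(r)$, so that $\|p\|\le\sqrt M\theta$. Since $Ze=0$ and $ZU=U$, system (4) gives

$$
\dot e=-e,\qquad\dot r=-BB^Tp,\qquad\dot w=Tw-w. \tag{10}
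$$

Define

$$
\alpha=\frac\mu{8M},\qquad V(r,w)=R(r)+\alpha D(r,w).
$$

By Lemma 3 and Proposition 2, $V$ is $(3\sqrt M/\mu)$-Lipschitz in $r$ and $\alpha$-Lipschitz in $w$. A dot over $R$, $D$ or $V$ denotes the upper right directional derivative along (10).

**Proposition 5.** At every state,

$$
\dot V\le-\tfrac12\mu\theta-\alpha\lambda D\le-cV. \tag{11}
$$

*Proof.* We first show that

$$
\dot R\le-\tfrac34\mu\theta. \tag{12}
$$

If $R(r)=0$, then $G(r)=0$, so $\theta=0$ and $p=0$ by (7), and (12) holds.

Otherwise, let $\xi$ attain $R(r)$ and put $r^*=r+B\xi$. Let $y\in\Omega$ attain $\varphi(r)$. If $r_i$ lies outside $[l_i\theta,\theta]$, then $p_ir_i=\theta y_ir_i$. If it lies inside, then $p_ir_i=r_i^2\ge\theta y_ir_i-\theta^2/4$. Hence

$$
p^Tr\ge\theta\varphi(r)-M\theta^2/4.
$$

Since $p\in\theta\Omega$, we also have $p^Tr^*\le\theta\varphi(r^*)$. By (7) and Lemma 3,

$$
\xi^TB^Tp=p^T(r^*-r)\le-\theta G(r)+\frac{M\theta^2}4\le-\tfrac34\theta G(r)\le-\tfrac34\mu\theta\|\xi\|.
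$$

The definition of $R$ gives $R(r-hBB^Tp)\le\|\xi+hB^Tp\|$, with equality at $h=0$. Differentiating the right side at $h=0$ proves (12).

Next, $D(r,\cdot)$ is convex. For $0<h\le1$, Propositions 2 and 3 give

$$
D\big(r-hBB^Tp,\ (1-h)w+hTw\big)\le(1-h\lambda)D(r,w)+2hM\theta.
$$

Thus $\dot D\le-\lambda D+2M\theta$. Since $2M\alpha=\mu/4$, adding $\alpha$ times this inequality to (12) proves the first inequality in (11).

For the second, note that $\theta\ge0$ and $\lambda/(8\sqrt M)\le1$. By (7),

$$
\frac\mu2\theta\ge\frac\mu2\cdot\frac\lambda{8\sqrt M}\left(\frac{\mu^3R}{2M^{5/2}}-\frac D{\sqrt M}\right)=cR-\frac{\alpha\lambda}2D.
$$

Therefore $\dot V\le-cR-\frac\lambda2\alpha D\le-cV$, because $c\le\lambda/2$. ∎

Put $\Phi=\|e\|+V(r,w)$. This function is $K_2$-Lipschitz in $u$.

**Theorem 2.** The equilibrium set of (4) is

$$
S=\{\Phi=0\}=\{(x,w):\ x\text{ solves (3), and }w_k\in W_k^*(r)\text{ for all }k\}.
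$$

In particular, the $x$-components of the equilibria are exactly the solutions of (3).

*Proof.* The second equality follows from the definitions. If $\Phi=0$, then $e=0$, $\theta=0$ by (7), and $Tw=w$ by Proposition 3. So the state is an equilibrium. Conversely, at an equilibrium, (10) gives $e=0$ and (11) gives $V=0$. ∎

*Proof of Theorem 1.* Along a trajectory, $V$ is locally Lipschitz in time, and its derivative satisfies (11) almost everywhere. Since $c\le1$, we obtain $\Phi(t)\le e^{-ct}\Phi(0)$. Integrating the first inequality in (11) gives

$$
\int_t^\infty\theta\,ds\le\frac{2V(t)}\mu,\qquad\int_t^\infty D\,ds\le\frac{V(t)}{\alpha\lambda}.
$$

We also have $\|\dot x\|\le\|e\|+\sqrt M\|U\|\theta$ and $\|\dot w\|\le2D$. Hence

$$
\int_t^\infty\|\dot u\|\,ds\le\|e(t)\|+\left(\frac{2\sqrt M\|U\|}\mu+\frac2{\alpha\lambda}\right)V(t)\le K_1\Phi(t). \tag{13}
$$

The trajectory therefore has a limit $u_\infty$. By continuity $\Phi(u_\infty)=0$, so Theorem 2 shows that $u_\infty\in S$ and that $x_\infty$ solves (3). Since $\Phi(0)\le K_2\operatorname{dist}(u(0),S)$, estimate (6) follows.

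For any $u^*\in S$, applying (6) at times $0$ and $t$ gives

$$
\|u(t)-u^*\|\le(2K_1K_2+1)\|u(0)-u^*\|.
$$

This is Lyapunov stability. ∎

### B. The Network for Equality and Inequality Constraints

The extension to inequalities proposed in [1, (28b)] can have nonoptimal equilibria. For example, when minimizing $|x|$ subject to $x\le2$, its state $(x,y,z)=(1,1,1)$ is stationary. We use an exact penalty instead.

Let $\Lambda$ be the ratio of the largest to the smallest modulus of a nonzero subdeterminant of $[A^T\ C\ E]$. For integer matrices, Hadamard's inequality gives an explicit upper bound on $\Lambda$. Fix any $\gamma>M\Lambda$. In Section III-A, make the substitutions

$$
A\leftarrow\begin{bmatrix}A\\\gamma E^T\end{bmatrix},\qquad b\leftarrow\begin{bmatrix}b\\\gamma f\end{bmatrix},\qquad M\leftarrow M+Q, \tag{14}
$$

with $l_i=-1$ on the original rows and $l_i=0$ on the new rows. Choose $U$ as in (2) for the enlarged matrix.

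**Theorem 3.** Whenever (1) is feasible, Theorems 1 and 2 hold for network (4) with the substitutions (14), and with (1) in place of (3). The constants do not depend on $b$, $d$, $f$ or the initial state.

*Proof.* We use the original $A$, $b$ and $M$. It suffices to show that (1) has the same solutions as the problem of minimizing

$$
\|Ax-b\|_1+\gamma\|(E^Tx-f)_+\|_1\quad\text{subject to }C^Tx=d. \tag{15}
$$

Let $x^*$ solve (1), with value $\nu$. By linear programming duality, there are $y\in[-1,1]^M$, $v\in\mathbb R^P$ and $z\ge0$ such that

$$
A^Ty+Cv+Ez=0,\qquad y^T(Ax^*-b)=\nu,\qquad z^T(E^Tx^*-f)=0.
$$

For this $y$, choose $(v,z)$ of minimal support. The corresponding columns of $[C\ E]$ are then linearly independent. Cramer's rule expresses each nonzero $z_j$ as a sum of $M$ terms, each equal to $\pm y_i$ times a ratio of subdeterminants of $[A^T\ C\ E]$. Thus $\|z\|_\infty\le M\Lambda<\gamma$.

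If $C^Tx=d$, then

$$
\|Ax-b\|_1\ge y^T(Ax-b)=\nu-z^T(E^Tx-f)\ge\nu-\|z\|_\infty\|(E^Tx-f)_+\|_1.
$$

So the objective of (15) exceeds $\nu$ wherever an inequality is violated. On the feasible set of (1), the two objectives agree. ∎

Writing each equality as two inequalities makes $Z=I$. With the first choice of $U$ in Section II, the weights then require no matrix inversion.

### C. The Network Under Time-Varying Data and Noise

Let $F(u,b,d)$ denote the right-hand side of (4), and consider

$$
\dot u=F(u,b(t),d(t))+n(t).
$$

Let $S(t)$ be the equilibrium set for the data at time $t$.

**Theorem 4.** Suppose that the matrices are fixed, $b$ and $d$ are locally absolutely continuous, $d(t)\in\operatorname{range}C^T$ for all $t$, and $n$ is locally integrable. There is a constant $K_3$, depending only on $A,C,U,\Omega$, such that

$$
\operatorname{dist}(u(t),S(t))\le K_1K_2e^{-ct}\operatorname{dist}(u(0),S(0))+K_3\int_0^te^{-c(t-s)}\big(\|\dot b\|+\|\dot d\|+\|n\|\big)\,ds. \tag{16}
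$$

The left side bounds the distance from $x(t)$ to the current solution set. If the sum in parentheses is at most $\varepsilon$, the limit superior of this distance is at most $K_3\varepsilon/c$. With the substitutions (14), the same conclusions hold for (1), provided it is feasible at all times.

*Proof.* The vectors $e$ and $r$ are linear in $(x,b,d)$. Hence $\Phi$ is Lipschitz in $(u,b,d)$, with a constant $L$ that depends only on $A,C,U,\Omega$.

At almost every $t$, the functions $u,b,d$ and $\Phi(u,b,d)$ are differentiable. At such a time, replacing $(u,b,d)(t+h)$ by $(u(t)+hF,\,b(t),\,d(t))$ changes $\Phi$ by at most

$$
Lh\big(\|\dot b\|+\|\dot d\|+\|n\|\big)+o(h).
$$

By (10) and (11),

$$
\frac{d\Phi}{dt}\le-c\Phi+L\big(\|\dot b\|+\|\dot d\|+\|n\|\big).
$$

Applying (13) with frozen data shows that $\operatorname{dist}(u,S)\le K_1\Phi$ at every state. Grönwall's inequality now gives (16) with $K_3=K_1L$. The remaining assertions follow from Theorems 2 and 3. ∎

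## IV. Analytical Validations

The first two examples use $A=(1,1,1)^T$ and no constraints. The unique solution is then the median $\operatorname{med}b$ of the three observations.

### A. Example 1: Networks That Are Linear Near the Origin

For this problem, the network of [1] is

$$
\dot x=-A^T\operatorname{sat}_1(y+Ax-b),\qquad\dot y=-(AA^T+I)y+\operatorname{sat}_1(y+Ax-b).
$$

For $b=(0,0,3\delta)^T$ with small $\delta>0$, it has the trajectory

$$
x(t)=\delta,\qquad y(t)=t\delta\,(1,1,-2)^T,\qquad0\le t\le\frac1{2\delta}-1.
$$

The output rests at the mean for a time of order $1/\delta$, although the median is $0$. The cause is that the limiters are linear for small signals, and the next theorem shows that this alone forces slow convergence.

**Theorem 5.** Let $\dot u=F(u,b)$ be a locally Lipschitz network with any finite number of states, whose output $x$ is a linear function of $u$. Suppose that $F$ is linear in $(u,b)$ near $(0,0)$, and that $u=0$ is Lyapunov stable when $b=0$. Then there is $a>0$ such that the following hold for trajectories with $u(0)=0$.

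1. For every $\tau\ge1$, some constant input with $\|b\|\le1$ gives $|x(\tau)-\operatorname{med}b|\ge a/(4\tau)$.
2. For every $0<\varepsilon\le a$, some ramp $b(t)=tv$ with $\|v\|\le\varepsilon$ gives $|x(\tau)-\operatorname{med}b(\tau)|\ge\sqrt{a\varepsilon}/7$ at some time $\tau$.

*Proof.* Write $F(u,b)=Ju+J'b$ near the origin. Stability implies that $e^{Jt}$ is bounded for $t\ge0$.

Let $v_1,v_2,v_3$ be the coordinate vectors, and let $v_0$ be their sum. Fix $\tau\ge1$ and consider the inputs $b^j(t)=\delta\psi(t)v_j$, where $0\le\psi\le1$ on $[0,\tau]$ and $\psi(\tau)=1$. By variation of constants, the responses of the linear system are $O(\delta\tau)$ on $[0,\tau]$. Hence there is $a\in(0,1/2]$ such that, whenever $\delta\tau\le a$, these responses stay in the region of linearity and are trajectories of the network.

Their outputs satisfy

$$
x^0(\tau)=x^1(\tau)+x^2(\tau)+x^3(\tau),
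$$

while the four medians are $\delta,0,0,0$. At least one of the four errors is therefore at least $\delta/4$.

For part 1, take $\psi=1$ and $\delta=a/\tau$. For part 2, take $\psi=t/\tau$, $\tau=\sqrt{a/\varepsilon}$ and $\delta=\varepsilon\tau/\sqrt3$. ∎

The network of [1] satisfies these hypotheses. Network (4), also started at $0$, has error $O(e^{-ct})$ uniformly over the inputs in part 1. On the ramps in part 2, its error is $O(\varepsilon)$ at all times.

### B. Example 2: Networks With Unscaled Multipliers

A pair $(x,y)\in\mathbb R\times\mathbb R^3$ is primal–dual optimal if $A^Ty=0$ and $y\in\partial\|\cdot\|_1(Ax-b)$. The next result explains why (4) scales its multipliers. It allows the data to enter the weights.

**Theorem 6.** Let $\dot u=F(u,b)$, with $u=(x,y)$, be locally Lipschitz in $(u,b)$. Suppose that, for each $b$, its equilibria are exactly the primal–dual optimal pairs. Start it at $x=0$, $y=(-1,\frac12,\frac12)^T$. Then, for every $\tau>0$, the supremum over $\|b\|\le1$ of the distance from $u(\tau)$ to the equilibrium set is at least $2$.

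*Proof.* The initial state is an equilibrium for $b=0$. Take $b=(-\delta,0,0)^T$ with $\delta>0$. By continuous dependence, $y_1(\tau)\to-1$ as $\delta\downarrow0$. But for every such $b$, each equilibrium has $x=0$ and $y_1=1$. ∎

### C. Example 3: Integer Matrices

The rate in Theorem 1 can be bounded in familiar terms.

**Corollary.** Suppose that all $l_i=-1$, and that $[A^T\ C]$ is an integer matrix whose subdeterminants have modulus at most $\Gamma$. With $U=(AZ)^+$,

$$
c\ge\frac1{128M^7\Gamma^6}.
$$

In particular, for totally unimodular matrices the time constant is polynomial in $M$, whatever the real data $b,d$ are.

*Proof.* Here $B$ is the orthogonal projector onto $\mathcal L=A\ker C^T$. A nonzero vector of $\mathcal L$ with minimal support is called *elementary*. By Cramer's rule, each elementary vector is a multiple of an integer vector with entries of modulus at most $\Gamma$. Every vector of $\mathcal L$ is a sum of elementary vectors that conform to it [24].

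Let $Y$ be a face with $0\notin BY$. The function $v\mapsto\max_{y\in Y}y^Tv$ is negative at the negative of the shortest vector of $BY$, and it is linear on each orthant. It is therefore negative at an integer elementary vector $g$ with $\|g\|_\infty\le\Gamma$. Its value there is an integer. For all $y\in Y$, we obtain

$$
1\le|y^Tg|=|(By)^Tg|\le\Gamma\sqrt M\|By\|.
$$

Hence $\mu\ge1/(\Gamma\sqrt M)$.

Next, let $v$ be supported on independent rows of $B$, and extend these to a maximal independent set $\mathcal J$. Restriction to $\mathcal J$ maps $\mathcal L$ bijectively onto $\mathbb R^{\mathcal J}$. The preimages of the coordinate vectors are elementary and have entries of modulus at most $\Gamma$. So some $g\in\mathcal L$ agrees with $v$ on $\mathcal J$ and satisfies $\|g\|\le M\Gamma\|v\|$. Then

$$
\|v\|^2=g^Tv=g^TBv\le M\Gamma\|v\|\,\|Bv\|,
$$

which gives $\chi\le M\Gamma$. Substitute both bounds into the formula for $c$. ∎

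## V. Conclusion

A Lipschitz network of adders, limiters and integrators can solve every feasible constrained LAD problem with given matrices at one exponential rate, from every initial state. It also tracks moving feasible data with an error proportional to their speed. Neither guarantee holds for the network of [1], nor in general for stable networks that are linear near the origin.

The construction has costs. It uses quadratically many integrators, the proved rate is conservative, and the matrices must stay fixed. Inequality constraints require a penalty weight, which affects the rate. Whether linearly many integrators suffice in a circuit of polynomial size, and whether the penalty weight can be removed, are left open here.
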